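# Existence of Invariant Product Terminal Sets for Distributed Model Predictive Control Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed Model Predictive Control (MPC) schemes need an invariant terminal set that is a Cartesian product of local sets. The available design methods are conservative, and we prove that this conservatism cannot be removed entirely. For linear networks with rational data, no terminating algorithm accepts every network that has a contractive product of polytopes and rejects every network in which no bounded product with nonempty interior is invariant under any controller. This holds for two controllable subsystems of fixed dimension with $\|A\|_2\le\kappa$, for every $\kappa>1/\sqrt2$, and this constant is sharp. It also holds for input-free deadbeat networks with at most three states per subsystem, even if the local sets may overlap within a prescribed radius. For one fixed input-free plant, it is undecidable whether a given state lies in an admissible invariant product. The same construction shows that, for a positive integer $p$, exponential $p$th-moment stability under random switching between two rational matrices is decidable if and only if $p$ is even. The hard networks are nearly critical, and a terminating test exists once a contraction margin is prescribed.

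## 1 Introduction

Model Predictive Control (MPC) usually obtains recursive feasibility from an invariant terminal set. In a network, the maximal invariant set used for tracking [2] involves all subsystems at once, so distributed schemes often replace it by a product of local sets. Such products have been built from scaled or polytopic templates [4, 5, 6] and from ellipsoids adapted online [7]. Aboudonia et al. [1] treat the local terminal sets and controllers of a tracking scheme as decision variables. They make this infinite-dimensional problem tractable by restricting it to ellipsoids and affine controllers, applying the S-lemma, and imposing diagonal dominance. Each step may discard solutions. This raises the question of whether richer templates and better relaxations can lead to a method that discards none.

In this work, we show that they cannot. Any terminating method that returns only valid product terminal sets with nonempty interior fails on some rational network that has a contractive product of polytopes. Two controllable subsystems with a separable quadratic Lyapunov function suffice (Theorem 4.1). So do input-free subsystems with at most three states on a fixed graph of degree three, even when the local sets overlap (Theorem 4.2). Reconfiguring the terminal set around a given state is undecidable for a single input-free plant (Theorem 4.3). Stability under arbitrary communication delays and odd-moment stability of randomly switched systems are undecidable as well.

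The relevant growth rate is the $1$-radius of a family of matrices. Its connection with invariant convex bodies is due to Protasov [8], and Jungers and Protasov showed that computing it is NP-hard [9]. Undecidability is known for boundedness of switched linear systems [10, 11] and for semilinear invariants of linear programs with branching [12]. The closest result is due to Kiefer [13], who showed that one cannot decide whether the total variation distance of two hidden Markov models exceeds a threshold. In [10, 13], a solution of the encoded problem pushes a quantity *above* a known value. That mechanism can destroy invariance, but it does not address contractivity, for which a solution must push a sum of absolute values *below* a known value. Our main new step, Lemma 4.3, makes both directions available. We also use Paterson's matrix encoding of pairs of words [14] and a reset edge in the spirit of [10].

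Section 2 formulates the problem, and Section 3 relates terminal sets to sums over paths. Section 4 proves undecidability, Section 5 derives further consequences, and Section 6 concludes.

## 2 PROBLEM FORMULATION

We consider $M$ subsystems with states $x_i\in\mathbb R^{n_i}$ and dynamics
$$
x_i(t+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(t)+B_iu_i(t), \tag{1}
$$
where all matrices are rational. The set $\mathcal N_i$ contains $i$ and the subsystems coupled to it by the dynamics or the constraints. We write the global dynamics as $x^+=Ax+Bu$ and call the network *input-free* if $B=0$. This case describes a network whose linear terminal controller has already been chosen. The state and input constraints are polytopes with the origin in their interior.

A *product* is a set $\mathcal X_f=\mathcal X_1\times\dots\times\mathcal X_M$ with $\mathcal X_i\subseteq\mathbb R^{n_i}$. It is *controlled invariant* if for each $x\in\mathcal X_f$ there is a $u$ with $Ax+Bu\in\mathcal X_f$. We distinguish two extreme situations.

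* The network is **product-contractive** if $A\mathcal X_f\subseteq\lambda\mathcal X_f$ for some $\lambda\in(0,1)$ and some product of polytopes with the origin in its interior.
* The network is **obstructed** if no bounded product with nonempty interior is controlled invariant.

In the first case, let $(x_e,u_e)$ be any equilibrium in the interior of the constraints. For small $\eta>0$, the set $x_e+\eta\mathcal X_f$ and the constant input $u_e$ are a valid terminal set and controller. In the second case, no shape works, convex or not, even with a centralized, nonlinear and unconstrained controller.

A **separating test** for a class of networks is an algorithm that halts on every member, accepts the product-contractive ones and rejects the obstructed ones. It may answer arbitrarily on the rest. If no such test exists, then every property that holds in the first case and fails in the second is undecidable. Examples are the existence of an invariant or a contractive product with nonempty interior, with polytopic, convex or arbitrary bounded factors, under affine or arbitrary controllers.

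We also allow overlapping local sets. Let $\mathcal N_i^r$ be the set of subsystems within graph distance $r$ of $i$. A set is *$r$-local* if it has the form
$$
\{x:\ x_{\mathcal N_i^r}\in\mathcal X_i\ \text{ for all } i\}.
$$
Products are the case $r=0$.

## 3 DISTRIBUTED TERMINAL SETS

A *labelled graph* is a finite directed multigraph in which each vertex $v$ has a dimension $n_v$ and each edge $e:v\to v'$ has a label $F_e\in\mathbb Q^{n_{v'}\times n_v}$. A network is a labelled graph with an edge $j\to i$ labelled $A_{ij}$. For a path $\pi=e_1\cdots e_k$, which may repeat edges, put $\ell(\pi)=k$ and $F_\pi=F_{e_k}\cdots F_{e_1}$.

Let $|F|$ be the sum of the absolute values of the entries of $F$. This norm is submultiplicative and dominates $\|F\|_2$. Define
$$
s_k=\sum_{\ell(\pi)=k}|F_\pi|,\qquad \rho=\lim_{k\to\infty}s_k^{1/k},\qquad G(z)=\sum_{k\ge1}s_kz^k .
$$
The limit exists because $s_{k+k'}\le s_ks_{k'}$, and $G$ has radius of convergence $1/\rho$. We start with a graph version of the connection found in [8].

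**Proposition 3.1.** *A network with $\rho<1$ is product-contractive. An input-free network with $\rho>1$ is obstructed.*

*Proof.* Let $\rho<\mu<1$ and let $\mathbb B$ denote a Euclidean unit ball. The Minkowski series
$$
\mathcal Z_i=\sum_{\pi\text{ ending at }i}\mu^{-\ell(\pi)}F_\pi\mathbb B,
$$
which includes the empty path, converges to a convex body containing $\mathbb B$. It satisfies $\sum_jA_{ij}\mathcal Z_j\subseteq\mu\mathcal Z_i$. Polytopes with $\sqrt\mu\,\mathcal Z_i\subseteq\mathcal X_i\subseteq\mathcal Z_i$ then give $\lambda=\sqrt\mu$.

Now consider a nonempty bounded controlled invariant product. For a row vector $\psi$, define the width $\omega_i(\psi)=\sup_{x,y\in\mathcal X_i}\psi(x-y)$. The local states can be chosen independently, so
$$
\omega_i(\psi)\ \ge\ \sum_j\omega_j(\psi A_{ij})\qquad\text{whenever }\psi B_i=0. \tag{2}
$$
If the product has nonempty interior, each $\omega_i$ is a norm. For $B=0$, iterating (2) shows that $s_k$ is bounded, so $\rho\le1$. ∎

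Next, we add inputs that make the network controllable without changing the outcome. Given an input-free network with states $z_i$, an integer $q\ge1$ and $\delta\in(0,1)$, extend subsystem $i$ to
$$
z_i^+=\sum_jA_{ij}z_j+\delta\xi_i^1,\qquad (\xi_i^l)^+=\delta\xi_i^{l+1}\ \ (1\le l<q),\qquad (\xi_i^q)^+=u_i. \tag{3}
$$
Denote the extended matrices by $\hat A$ and $\hat B$.

**Proposition 3.2.** *The pairs $(\hat A,\hat B)$ and $(\hat A_{ii},\hat B_i)$ are controllable, and $\|\hat A\|_2\le\|A\|_2+\delta$. Suppose that $A_{ii}^q=0$ for all $i$, and let $\rho$ refer to the original network. Then (3) is product-contractive if $\rho<1$ and obstructed if $\rho>1$.*

*Proof.* The ranges of $\hat B,\hat A\hat B,\dots,\hat A^q\hat B$ are the coordinate spaces of $\xi^q,\dots,\xi^1,z$. The same holds for each subsystem. The added blocks form $\delta$ times a shift, which gives the norm bound. If $\rho<1$, take the product of the polytopes of Proposition 3.1 with equal, sufficiently small cubes for the $\xi_i^l$.

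Suppose that (3) is not obstructed, and let $\psi$ act on $z_i$ only. For $t<q$, the row vector $\psi\hat A_{ii}^t$ does not involve $\xi_i^q$, so (2) applies to it. Using (2) for $t=0,\dots,q-1$ and dropping the term $\omega_i(\psi\hat A_{ii}^q)$ gives
$$
\omega_i(\psi)\ \ge\ \sum_{t=0}^{q-1}\sum_{j\ne i}\omega_j(\psi A_{ii}^tA_{ij}).
$$
The row vectors on the right act on $z_j$ only, so this inequality can be iterated. Terms with $t\ge q$ would be zero.

Consider the paths of the original network that begin with a non-loop edge and contain exactly $m$ non-loop edges. Iterating $m$ times bounds their total weight $\sum|F_\pi|$ by a constant independent of $m$. Every path of length at least $q$ with $F_\pi\neq0$ is such a path preceded by fewer than $q$ loops. Hence $s_k=O(k)$ and $\rho\le1$. ∎

Two operations turn a labelled graph into a network of a prescribed type.

**Proposition 3.3.** *Each of the inequalities $\rho<1$ and $\rho>1$ is preserved by the following operations.*

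*(a) Replace an edge $e$ by an acyclic graph on new vertices, placed between the ends of $e$. Its routes from end to end must have products $\pm c_jF_e$ with $c_j\ge0$ and $\sum_jc_j=1$.*

*(b) Replace a vertex by a directed line of copies joined by identity labels. Attach one edge end to each copy, with all incoming ends before all outgoing ends.*

*Proof.* Apart from initial and final pieces of bounded length, each new path is a route over an old path $\pi$. The routes over $\pi$ have total weight $|F_\pi|$ and lengths between $\ell(\pi)$ and $C\ell(\pi)$, for a constant $C$. Thus $G_{\rm new}(z)\le C'(1+G(z^C))$ for $1\le z\le2$ and some constant $C'$, while $G_{\rm new}(z)\ge G(z^C)$ for $0<z\le1$. ∎

**Proposition 3.4.** *Fix a multigraph, its vertex dimensions and $\kappa>1/\sqrt2$. From any labels with $|F_e|\le1$, one can compute a network of two subsystems such that:*

* *its dimensions do not depend on the labels;*
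* *$\|A\|_2\le\kappa$, and $(A,B)$, $(A_{11},B_1)$ and $(A_{22},B_2)$ are controllable;*
* *it is product-contractive if the labelled graph has $\rho<1$, and obstructed if it has $\rho>1$.*

*Proof.* Let the graph have $m$ edges. Assign to them distinct codes in $\{1,2\}^D$, each containing both symbols. Choose rationals $\theta>1/2$ and $\delta\in(0,1)$ with
$$
\sqrt2\,\theta+\big(m(D+4)+1\big)\delta\le\kappa .
$$
Since $2\theta>1$, we can choose $N$ such that $\delta'=\theta\,\delta^{-D-1}(2\theta)^{-N}\le\delta$.

Replace each edge $e:v\to v'$ by a line of $D$ vertices followed by $N$ layers of two vertices, labelled as follows.

* The $D$ edges from $v$ along the line, and the two edges from its end to the first layer, carry $\delta I$.
* Consecutive layers are joined by the Hadamard block $\theta\begin{bmatrix}I&I\\I&-I\end{bmatrix}$, as in the Rudin–Shapiro recursion.
* The two edges from the last layer to $v'$ carry $\delta'F_e$.

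There are $2^N$ routes, each with product $\pm2^{-N}F_e$, so Proposition 3.3(a) applies. The Hadamard blocks occupy disjoint rows and disjoint columns of the global matrix, so together they have norm $\sqrt2\theta$. The other $m(D+4)$ blocks have norm at most $\delta$ each. The global matrix therefore has norm at most $\kappa-\delta$.

Now group the vertices into two subsystems. Put the original vertices in subsystem 1, distribute each line according to its code, and put one vertex of each layer in each subsystem.

A path is determined by its two endpoints and the sequence of subsystems it visits. Indeed, all routes have the same length, so the starting vertex determines when the path is at original vertices. The code identifies each edge that is traversed completely, and the endpoints identify those traversed partly. Within a layer, the subsystem identifies the vertex.

It follows that grouping never adds the products of two different paths, and so it leaves every $s_k$ unchanged. Every cycle contains a complete code, so $A_{11}$ and $A_{22}$ are nilpotent. Proposition 3.2, with $q$ equal to the number of vertices, completes the construction. ∎

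**Proposition 3.5.** *Fix $r\ge0$ and a multigraph with dimensions at most three in which every vertex has an incoming edge. From any labels, one can compute an input-free network with nilpotent $A$ and $n_i\le3$, on a fixed graph of maximum degree three. If the labelled graph has $\rho<1$, the network is product-contractive. If it has $\rho>1$, the network is obstructed and has no bounded invariant $r$-local neighbourhood of the origin.*

*Proof.* Apply operation (b) to every vertex. Then replace each edge $e:v\to v'$ by $v\to a\rightrightarrows b\to v'$, with labels $F_e$, then $\pm\frac12I$, then $I$. Call the result $H$. Finally, subdivide each edge of $H$ into $2r+2$ edges, of which the first keeps the label and the others carry $I$.

The resulting network has maximum degree three. Every sufficiently long path crosses some parallel pair completely. Switching branches at the first such crossing changes the sign of its product, so $A$ is nilpotent. The claims on products follow from Propositions 3.1 and 3.3.

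Let $\mathcal X_f$ be a bounded invariant $r$-local neighbourhood of the origin. For an edge $e$ of $H$, let $\mathcal S_e$ be the set of vectors that give a state in $\mathcal X_f$ when placed at the midpoint of $e$, with zeros elsewhere. Each $\mathcal N_i^r$ contains at most one midpoint, and $0\in\mathcal X_f$. Hence a state supported on midpoints lies in $\mathcal X_f$ exactly when its values $\zeta_e$ lie in the sets $\mathcal S_e$.

After $2r+2$ steps, such a state is again supported on midpoints, with values
$$
\zeta_e^+=F_e\sum_{e'\text{ entering the tail of }e}\zeta_{e'} .
$$
Thus $\prod_e\mathcal S_e$ is a bounded invariant product with nonempty interior for these dynamics. Their path sums are at least those of $H$, because every vertex of $H$ has an incoming edge. By Proposition 3.1, $H$ has $\rho\le1$. ∎

## 4 Undecidability

In this section, we construct labelled graphs for which no algorithm separates $\rho<1$ from $\rho>1$. The proofs of Lemmas 4.1–4.4 are in the Appendix. An *excursion* from a vertex $\mathsf o$ is a nonempty path from $\mathsf o$ to $\mathsf o$ that does not visit $\mathsf o$ in between.

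**Lemma 4.1.** *Let $\mathsf o$ have dimension one, and suppose that the graph obtained by deleting $\mathsf o$ has $\rho<1$. Let $\Gamma$ be the sum of $|F_\pi|$ over all excursions from $\mathsf o$. Then the whole graph has $\rho<1$ if $\Gamma<1$, and $\rho>1$ if $\Gamma>1$.*

Consider a finite list of pairs $(g_i,h_i)$ of decimal strings. Write $[g]$ for the value of a string $g$, with value $0$ for the empty string. For a finite, possibly empty, sequence $w$ of indices, let $g_w$ and $h_w$ be the concatenations, and put $\alpha_w=[g_w]$ and $\beta_w=[h_w]$. The next lemma is a form of Post's correspondence problem.

**Lemma 4.2.** *There is a fixed list with the following property. For every recursively enumerable $S\subseteq\mathbb N$, there is a computable map $k:\mathbb N\to\mathbb N$ such that $\nu\in S$ if and only if $\alpha_w-\beta_w=k(\nu)$ for some $w$.*

Fix this list. Put $a_i=[g_i]$ and $b_i=[h_i]$, and let $U_i$ and $V_i$ be $10$ raised to the lengths of $g_i$ and $h_i$. Define
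$$
T_i(s,t)=\begin{bmatrix}U_i&0&s\\0&V_i&t\\0&0&1\end{bmatrix}.
$$
The *core graph* has three vertices $\mathsf C,\mathsf L,\mathsf R$ of dimension three. For each index $i$, it has the following edges, one for each listed integer.

| Edge | Label | Range |
|---|---|---|
| $\mathsf C\to\mathsf C$ | $c\,T_i(a_i,b_i)$ | one edge |
| $\mathsf C\to\mathsf L$ | $c\,T_i(s,b_i)$ | $0\le s<a_i$ |
| $\mathsf L\to\mathsf L$ | $c\,T_i(s,b_i)$ | $0\le s<U_i$ |
| $\mathsf C\to\mathsf R$ | $c\,T_i(a_i,t)$ | $0\le t<b_i$ |
| $\mathsf R\to\mathsf R$ | $c\,T_i(a_i,t)$ | $0\le t<V_i$ |

We fix a rational $c>0$ so small that $\sum_e|F_e|<1$. Then the core graph has $\rho<1$. The loops at $\mathsf L$ and $\mathsf R$ also show that
$$
c\sum_i(U_i^2+V_i^2)<1. \tag{4}
$$

**Lemma 4.3.** *The paths that start at $\mathsf C$ and have index sequence $w$ map $(0,0,1)^\top$ to $c^{\ell(w)}$ times the following vectors, each exactly once:*
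$$
(\alpha_w,\beta_w,1)^\top\ \text{at }\mathsf C,\qquad (j,\beta_w,1)^\top,\ 0\le j<\alpha_w,\ \text{at }\mathsf L,\qquad (\alpha_w,j,1)^\top,\ 0\le j<\beta_w,\ \text{at }\mathsf R .
$$
*Over these vectors, the first coordinate minus the second takes each integer value in $[-\beta_w,\alpha_w]$ exactly once.*

A sum over this interval splits into a function of $\alpha_w$ and a function of $\beta_w$. The undecidable comparison between the two numbers disappears, and the sum over $w$ can be evaluated exactly.

**Lemma 4.4.** *Let $\Phi:\mathbb N\to\mathbb Q$ be given by finitely many initial values and, from there on, by a rational polynomial of degree at most two. Then $\sum_wc^{\ell(w)}\Phi(\alpha_w)$ and $\sum_wc^{\ell(w)}\Phi(\beta_w)$ are rational and can be computed exactly.*

We now close the loop. Fix disjoint recursively enumerable sets $S^-$ and $S^+$ such that no decidable set contains $S^-$ and is disjoint from $S^+$ [16]. For example, take the programs that halt on their own code with output $0$ and with output $1$.

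**Proposition 4.1.** *There is a fixed multigraph on four vertices of dimensions $1,3,3,3$, each with a loop, that has the following property. From $\nu\in\mathbb N$, one can compute labels with $|F_e|\le1$ such that $\rho<1$ if $\nu\in S^-$ and $\rho>1$ if $\nu\in S^+$.*

*Proof.* Let $k^\pm=k^\pm(\nu)$ be given by Lemma 4.2 for $S^\pm$. Define
$$
\varphi(l)=|l-k^--1|+|l-k^-+1|+2|l-k^+|,\qquad
\tau=\sum_wc^{\ell(w)}\sum_{l=-\beta_w}^{\alpha_w}\varphi(l).
$$
The inner sum equals $\sum_{l=0}^{\alpha_w}\varphi(l)+\sum_{l=1}^{\beta_w}\varphi(-l)$. Each part is a quadratic polynomial in its upper limit once that limit exceeds $\max(k^+,k^-)+1$. By Lemma 4.4, $\tau$ is a computable rational number.

Write $\psi_k=(1,-1,-k)$. Add to the core graph a scalar vertex $\mathsf o$ with these edges:

* one edge $\mathsf o\to\mathsf C$, labelled $(0,0,1)^\top$;
* three edges $\mathsf C\to\mathsf o$, labelled $\varepsilon\psi_{k^++1}$, $\varepsilon\psi_{k^+-1}$ and $2\varepsilon\psi_{k^-}$;
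* three edges from each of $\mathsf L$ and $\mathsf R$ to $\mathsf o$, labelled $\varepsilon\psi_{k^-+1}$, $\varepsilon\psi_{k^--1}$ and $2\varepsilon\psi_{k^+}$;
* one loop at $\mathsf o$, labelled $1-\varepsilon\tau$.

Choose a rational $\varepsilon>0$ such that $\varepsilon\tau<1$ and all labels satisfy $|F_e|\le1$.

Take a vector from Lemma 4.3 whose first coordinate minus its second equals $l$. At $\mathsf L$ or $\mathsf R$, the absolute values of its three outputs add up to $\varepsilon\varphi(l)$. For every integer $j$,
$$
|j-1|+|j+1|=2|j|+2\cdot\mathbf 1[j=0]. \tag{5}
$$
At $\mathsf C$, they therefore add up to $\varepsilon\big(\varphi(l)+2\cdot\mathbf 1[l=k^+]-2\cdot\mathbf 1[l=k^-]\big)$. Summing over all excursions with Lemma 4.3, the terms in $\varphi$ contribute exactly $\varepsilon\tau$. Hence
$$
\Gamma=1+2\varepsilon\big(W(k^+)-W(k^-)\big),\qquad W(k)=\sum_{w:\ \alpha_w-\beta_w=k}c^{\ell(w)}. \tag{6}
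$$
By Lemma 4.2, $W(k^\pm)>0$ exactly when $\nu\in S^\pm$. The two sets are disjoint, so $\Gamma<1$ on $S^-$ and $\Gamma>1$ on $S^+$. Lemma 4.1 concludes the proof. ∎

**Theorem 4.1.** *For every $\kappa>1/\sqrt2$, there is an integer $d$ such that no separating test exists for the rational networks with*
$$
M=2,\qquad n_1,n_2\le d,\qquad \|A\|_2\le\kappa,
$$
*and with $(A,B)$, $(A_{11},B_1)$ and $(A_{22},B_2)$ controllable. For $\kappa\le1/\sqrt2$, no such network is obstructed, so a separating test exists.*

*Proof.* Apply Proposition 3.4 to the graphs of Proposition 4.1. A separating test would give a decidable set that contains $S^-$ and is disjoint from $S^+$.

If $\|A\|_2\le1/\sqrt2$, every $x$ in the product of the two unit balls satisfies $\|Ax\|_2\le1$. This product is invariant, so accepting every network is a separating test. ∎

For $\kappa<1$, all networks in Theorem 4.1 share the separable Lyapunov function $\|x_1\|_2^2+\|x_2\|_2^2$. The difficulty therefore lies in the terminal set, even when a separable terminal cost is known.

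**Theorem 4.2.** *For every $r\ge0$, there is a fixed graph of maximum degree three with the following property. Among rational input-free networks on this graph with $n_i\le3$ and nilpotent $A$, no separating test exists. Moreover, no terminating algorithm accepts all product-contractive networks in this class and rejects all those without a bounded invariant $r$-local neighbourhood of the origin.*

*Proof.* Apply Proposition 3.5 to the graphs of Proposition 4.1. Either algorithm would separate $S^-$ from $S^+$. ∎

In a reconfigurable scheme, the plant is fixed and the terminal set is chosen around the predicted terminal state. Call a set *admissible* if it satisfies the state constraints.

**Theorem 4.3.** *There is a fixed rational input-free network with $n_i\le4$ and box constraints that has a contractive product of Euclidean balls and the following property. No terminating algorithm accepts every rational state lying in an admissible invariant product of polytopes and rejects every rational state lying in no admissible invariant product.*

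*Proof.* In the graph of Proposition 4.1, put $y=(\varepsilon,\varepsilon k^+,\varepsilon k^-,1-\varepsilon\tau)^\top\in[0,1]^4$. Each edge entering $\mathsf o$ has a label with $F_e^\top=C_ey$, where $C_e$ does not depend on $\nu$.

Reverse all edges and transpose their labels. Split $\mathsf o$ into a source of dimension four and a scalar sink, and label the edges leaving the source by the matrices $C_e$. Duplicate each of these edges with the opposite sign. Subdividing every edge once now gives a network independent of $\nu$. Its paths from source to sink occur in pairs of opposite sign and satisfy
$$
\sum_\pi|F_\pi y|=2\Gamma .
$$

All cycles lie in the subdivided core graph, whose original labels satisfy $\sum_e|F_e|<1$. The nonnegative matrix $(\|A_{ij}\|_2)$ therefore has spectral radius less than one. This yields a product of balls $\mathcal Z$ with $A\mathcal Z\subseteq\lambda\mathcal Z$ and $\lambda<1$. It also shows that the Minkowski series
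$$
\mathcal X_i=\sum_{\pi\text{ from the source to }i}[0,1]\,F_\pi y
$$
converge and are bounded uniformly in $y\in[0,1]^4$. Constrain the sink to $[-1,1]$, and constrain the other coordinates to a fixed box that contains all these sets with room to spare. Let $x$ be the state equal to $y$ at the source and to zero elsewhere.

The product $\mathcal X_f=\prod_i\mathcal X_i$ is invariant and contains $x$. Its sink factor is $[-\Gamma,\Gamma]$. If $\Gamma<1$, then $\mathcal X_f+\eta\mathcal Z$ is admissible for small $\eta>0$. Any product of polytopes between $\mathcal X_f+\lambda\eta\mathcal Z$ and $\mathcal X_f+\eta\mathcal Z$ is then admissible and invariant, and it contains $x$.

Conversely, the source factor of an invariant product containing $x$ contains both $y$ and its successor $0$. If the product is admissible, iterate (2) backwards from the sink and stop each term at the source. This shows that the sink factor has width at least $2\Gamma$, so $\Gamma\le1$. By (6), the algorithm in the statement would separate $S^-$ from $S^+$. ∎

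**Remark 4.1.** For scalar input-free subsystems and $r=0$, a bounded invariant product with nonempty interior exists exactly when $\sum_j|A_{ij}|\omega_j\le\omega_i$ has a positive solution. This is a linear program. For every $r\ge1$, the existence of a bounded invariant $r$-local neighbourhood of the origin is undecidable even for scalar subsystems. To see this, split each subsystem in Theorem 4.2 into scalars that are neighbours through a joint constraint. The old products become $1$-local, and every new $r$-local set is $r$-local in the old network. We do not resolve the case $n_i\le2$, $r=0$.

**Remark 4.2.** The theorems concern exact tests. Suppose that a product of convex bodies around the origin can be steered into $1-\eta$ times itself in one step, for a prescribed rational $\eta\in(0,1)$. Replace each factor by $\mathcal X_i-\mathcal X_i$ and take the convex hull of an $\eta$-net in its own norm. This gives a controlled invariant product of polytopes with at most $(3/\eta)^{n_i}$ vertices each, and Tarski's procedure decides whether such a product exists. The theorems also leave untouched the schemes that need no invariant product with interior, such as those with terminal equality constraints or with the time-varying local sets of [3].

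## 5 FURTHER CONSEQUENCES

### 5.1 Size of the Terminal Sets

**Corollary 5.1.** *Let $f$ be any computable function and let $\kappa>1/\sqrt2$. The class of Theorem 4.1 contains a product-contractive network, of some bit length $N$, with the following property. No bounded controlled invariant product with nonempty interior has factors described by at most $f(N)$ polynomial inequalities of degree at most $f(N)$, using at most $f(N)$ auxiliary variables.*

*Proof.* The existence of such a product is a first-order sentence over the reals, so it is decidable by Tarski's theorem. If the corollary were false, deciding this sentence would be a separating test. ∎

This covers polytopes, zonotopes, intersections of ellipsoids and polynomial sublevel sets of computably bounded size.

### 5.2 Communication Delays

Consider the delayed network
$$
x_i(t+1)=\sum_jA_{ij}x_j(\tau_{ij}(t)),\qquad 0\le\tau_{ij}(t)\le t,\qquad \tau_{ij}(t)\to\infty. \tag{7}
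$$
For scalar subsystems, the classical criterion of Chazan and Miranker [17] is that $(|A_{ij}|)$ has spectral radius less than one. There is no algorithmic counterpart for blocks of size three.

**Corollary 5.2.** *It is undecidable whether all solutions of (7) converge to zero for all such delays. This holds for rational nilpotent $A$, with $n_i\le3$, on a fixed graph of maximum degree three.*

*Proof.* Use the networks of Theorem 4.2. If $\rho<1$, scale a contractive product so that it contains $x(0)$. By induction on $k$, each $x_i(t)$ eventually stays in $\lambda^k\mathcal X_i$. This is the box argument of [18].

If $\rho>1$, there are a subsystem $j$ and a coordinate vector $\zeta$ for which $\sum|F_\pi\zeta|$, taken over the paths of length $k$ from $j$, is unbounded in $k$. Start with $\zeta$ at $j$ and zero elsewhere. Since $A_{jj}=0$, we have $x_j(1)=0$. All values in $\mathcal S_j(0)=\{0,\zeta\}$ and $\mathcal S_i(0)=\{0\}$, $i\ne j$, have then occurred.

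Proceed in rounds. In round $k+1$, subsystem $i$ uses values from round $k$ to run through the finite set $\mathcal S_i(k+1)=\sum_lA_{il}\mathcal S_l(k)$. The coordinate widths of the sets $\mathcal S_i(k)$ add up to $\sum|F_\pi\zeta|$, so the solution is unbounded. ∎

### 5.3 Randomly Switched Systems

Consider $x(t+1)=Q_{\sigma(t)}x(t)$, where $Q_1,Q_2$ are rational and the $\sigma(t)$ are independent and uniform on $\{1,2\}$. The system is *exponentially $p$th-moment stable* if $\mathbb E\,|Q_{\sigma(k)}\cdots Q_{\sigma(1)}|^p$ decays exponentially. Equivalently, the $p$-radius of the pair is less than one.

**Theorem 5.1.** *Let $p$ be a positive integer. Exponential $p$th-moment stability is decidable if $p$ is even. If $p$ is odd, it is undecidable in a fixed dimension depending only on $p$.*

*Proof.* The even case is classical [8]. The entries of $\big(\frac12(Q_1^{\otimes p}+Q_2^{\otimes p})\big)^k$ are bounded by the moment above, and they include the $p$th moments of all entries of the product. It therefore suffices to test one matrix for Schur stability.

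Let $p$ be odd. We repeat Proposition 4.1 with $|F_\pi|^p$ in place of $|F_\pi|$. The proof of Lemma 4.1 is unchanged. The proof of Lemma 4.4 applies with $c^p$ in place of $c$ and with degree $p+1$, because the core labels satisfy $c^p\sum_i(U_i^{p+1}+V_i^{p+1})\le\sum_e|F_e|^p<1$.

Identity (5) is replaced by
$$
\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}\Big|(p+1)l+\tfrac{p+1}2-j\Big|^p=\gamma_p\,\mathbf 1[l=0],\qquad l\in\mathbb Z. \tag{8}
$$
For $l\ne0$, all arguments have the same sign, so the sum is a difference of order $p+1$ of a polynomial of degree $p$ and vanishes. For $l=0$, the identity $|x|^p=2x_+^p-x^p$ shows that the sum is $2\,p!$ times the density of a sum of $p+1$ independent uniform variables on $[0,1]$, evaluated at its mean. Hence $\gamma_p>0$.

Write the left side of (8) as $P(l)-N(l)$, collecting the even and the odd $j$. Choose the edges into $\mathsf o$ so that the $p$th powers of their absolute outputs add up to
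$$
\varepsilon^p\big(P(l-k^+)+N(l-k^-)\big)\ \text{ at }\mathsf C,\qquad
\varepsilon^p\big(N(l-k^+)+P(l-k^-)\big)\ \text{ at }\mathsf L\text{ and }\mathsf R .
$$
The binomial coefficients are realized by parallel edges. Define $\tau$ as before, using $c^p$ and $\varphi(l)=N(l-k^+)+P(l-k^-)$.

By the Hilbert–Waring theorem, every positive integer is a sum of a number of nonnegative $p$th powers that depends only on $p$. Since $a/b=ab^{p-1}/b^p$, the same holds for positive rationals. A fixed number of rational loops therefore contributes $1-\varepsilon^p\tau$. The excursion sum is $1+\gamma_p\varepsilon^p(W(k^+)-W(k^-))$, where $W$ is formed with $c^p$.

Finally, subdivide every edge into $D$ edges, where $D$ is a sufficiently large fixed multiple of $p$. Give the first the label $2^{D/p}F_e$ and the others the label $I$. Distribute the vertices over two subsystems using distinct codes, as in Proposition 3.4. Let $A$ be the resulting matrix and put $Q_i=\Pi_iA$, where $\Pi_i$ projects onto subsystem $i$.

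As before, different paths never contribute to the same entry of a product. The $p$th moment at time $k$ is therefore within constant factors of $2^{-k}\sum_{\ell(\pi)=k}|F_\pi|^p$. The factors $2^{D/p}$ cancel $2^{-k}$ up to a constant. The moment thus decays exponentially for $\nu\in S^-$ and is unbounded for $\nu\in S^+$. ∎

## 6 CONCLUSION

For rational linear networks, no terminating test recognizes all contractive products of polytopes while certifying only networks that have a bounded invariant product with nonempty interior. The obstruction appears with two controllable subsystems, with input-free three-state subsystems, and in the online problem for a fixed plant. A general design method for such sets must therefore accept some conservatism, for instance by prescribing a contraction margin. Networks of planar subsystems without overlap remain open.

## APPENDIX

**Proof of Lemma 4.1.** Let $\Gamma(z)=\sum|F_\pi|z^{\ell(\pi)}$, summed over the excursions. By assumption, this series has radius of convergence greater than one. The same holds for the series over the paths that avoid $\mathsf o$, and over those that meet $\mathsf o$ only at their start or only at their end.

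A closed path at $\mathsf o$ is a unique concatenation of excursions, and their products are scalars. The closed paths therefore have generating series $\sum_{m\ge0}\Gamma(z)^m$.

If $\Gamma>1$, then $\Gamma(z)>1$ for some $z<1$. Hence $G(z)=\infty$ and $\rho>1$. If $\Gamma<1$, there is a $z>1$ with $\Gamma(z)<1$ at which all the above series converge. Cutting each path at its first and last visits to $\mathsf o$ gives $G(z)<\infty$, so $\rho<1$. ∎

**Proof of Lemma 4.2.** Apply the standard reduction to the modified Post correspondence problem [15, Section 5.2] to a universal Turing machine. Only the initial pair depends on the input, and one of its words is a prefix of the other. Cancel this prefix, reverse all words, and encode the alphabet by blocks of equal length over the digits $\{1,3\}$. This gives a fixed list $(g_i,h_i)$, $i=1,\dots,m$, with the following property. For each recursively enumerable $S$, there is a computable map from $\nu$ to a nonempty string $y$ over $\{1,3\}$ such that
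$$
\nu\in S\iff g_w=h_wy\ \text{ for some }w\in\{1,\dots,m\}^* .
$$
Add an index $0$ with $g_0$ empty and $h_0$ the single digit $0$, and put $k(\nu)=[y]$.

If $g_w=h_wy$, append to $w$ one index $0$ for each digit of $y$. The new sequence has $\alpha-\beta=[y]$.

Conversely, suppose that $[g_w]=[h_w]+[y]$, and pad $h_w$ with leading zeros as needed. The addition has no carries, because all digits are at most $3$. All digits of $g_w$ and $y$ are odd, and $g_w$ is at least as long as $y$. Hence $h_w$ has zeros in the positions occupied by $y$. In the higher positions it agrees with $g_w$, apart from leading zeros. Deleting every index $0$ from $w$ leaves $g_w$ unchanged and deletes exactly the zeros of $h_w$. The remaining sequence $w'$ satisfies $g_{w'}=h_{w'}y$. ∎

**Proof of Lemma 4.3.** The claim holds for the empty sequence. Appending $i$ changes $(\alpha_w,\beta_w)$ to $(U_i\alpha_w+a_i,\ V_i\beta_w+b_i)$, which is the action of the loop at $\mathsf C$.

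Write a nonnegative integer uniquely as $U_ij+s$ with $0\le s<U_i$. Since $a_i<U_i$, it is smaller than $U_i\alpha_w+a_i$ exactly when either $j<\alpha_w$, or $j=\alpha_w$ and $s<a_i$. These two cases are produced by the edges $\mathsf L\to\mathsf L$ and $\mathsf C\to\mathsf L$, respectively. The argument for $\mathsf R$ is symmetric.

The differences are $-\beta_w,\dots,\alpha_w-\beta_w-1$ at $\mathsf L$, then $\alpha_w-\beta_w$ at $\mathsf C$, and $\alpha_w-\beta_w+1,\dots,\alpha_w$ at $\mathsf R$. ∎

**Proof of Lemma 4.4.** We treat $\alpha_w$; the argument for $\beta_w$ is the same. The sum is a known finite rational combination of the quantities
$$
\mu_q=\sum_wc^{\ell(w)}\alpha_w^q\quad(q=0,1,2),\qquad \chi_n=\sum_{w:\ \alpha_w=n}c^{\ell(w)} .
$$
They are finite by (4), because $\alpha_w$ is less than the product of the $U_i$ along $w$. Splitting off the last index of $w$ gives
$$
\mu_q=\mathbf 1[q=0]+c\sum_i\sum_{j=0}^q\binom qjU_i^{\,j}a_i^{\,q-j}\mu_j,\qquad
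\chi_n=\mathbf 1[n=0]+c\sum_{(i,j):\ U_ij+a_i=n}\chi_j .
$$
Both systems are triangular with rational coefficients. By (4), the coefficient of $\mu_q$, or of $\chi_n$, on the right of its own equation is less than one. They can therefore be solved successively in rational arithmetic. ∎
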